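\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{{\sf E}}
\newcommand{\Prob}{{\sf P}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\LL}{{\cal L}}

\begin{document}

\title{Minimax Rates for Factor Estimation in Dual Functional Factor Models with Rough Loadings and Gaussian Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

For a panel of $N$ functional time series of length $T$, Leng, Li, Shang and Xia show that principal component analysis estimates a fixed number of real-valued factors with mean squared error $O_P(T^{-1}+N^{-1}+\xi^2)$, where $\xi$ is the sieve error of their dual factor model. We determine how far this rate can be improved when the curves are fully observed and the idiosyncratic components are Gaussian, weakly dependent over time and each correlated with a bounded number of others. If their covariance eigenvalues are $O(k^{-\alpha})$ with $\alpha>1$, and the loadings have roughness index $r\in[0,1]$ relative to them, the minimax rate is
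\[
N^{-1}T^{-\alpha r}+N^{r-1}\xi^{2r}+\xi^2,
\]
provided that $N^{-1}+\xi^2$ is below a constant and $\log N$ is at most a suitable power of $T$. The index $r=0$ corresponds to the usual pervasiveness condition. Without sieve error, loadings as rough as the idiosyncratic curves give the rate $(NT)^{-1}$, and for any $r>0$ a large but fixed number of series suffices for consistency. The rate is attained by a multi-stage weighted least squares method, tuned with the class parameters. For Gaussian data that are independent over time, we also give a lower bound, of order $N^{-1}$ in ordinary cases, for every estimator based only on the pooled Gram matrix used in principal component analysis.

\medskip
\noindent{\em Keywords}: Cameron--Martin space, functional factor model, generalised least squares, minimax lower bound, sieve approximation, super-consistency.

\section{Introduction}\label{sec1}

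Factor models describe the co-movement of many functional time series through a few latent variables. Estimates of these variables enter all later steps of the analysis, including estimation of the loadings and of the idiosyncratic covariance functions. For real-valued panels, their mean squared error is ordinarily at least of order $N^{-1}$, because only $N$ noisy numbers are recorded at each date. Principal component analysis (PCA) attains this order when $T$ is large enough \citep{BN02,B03}, and generalised least squares improves the constant \citep{BT11,C12}.

The theory for functional panels follows the same pattern. \citet{TNH23} study real-valued factors with functional loadings and obtain the rate $T^{-1}+N^{-1}$; \citet{LQW25} use this model for covariance estimation. \citet{LLSX24} start from functional factors with operator loadings and reduce them to $q$ real-valued factors by a sieve approximation with error $\xi$. For this dual factor model, their Proposition 4.1(i) bounds the mean squared error of PCA by
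\begin{equation}\label{eq1.1}
O_P\left(qT^{-1}+q^3N^{-1}+q^3\xi^2\right),
\end{equation}
and their results on loadings and covariance functions are derived from this bound.

The aim of the present paper is to find the best possible replacement for (\ref{eq1.1}). An idiosyncratic covariance operator has finite trace, so every curve has directions in which the noise is arbitrarily small. A loading that is rough relative to the noise remains visible in these directions, and we measure this by an index $r\in[0,1]$. Two things limit the gain. The directions must be learnt, series by series, from $T$ curves whose factors are unobserved. Moreover, the weights that suppress the noise magnify the sieve error, which is shared by all series.

We work with fully observed curves, known $q$, and Gaussian idiosyncratic components that are weakly dependent over time and have eigenvalues $O(k^{-\alpha})$. Suppose that each of them is correlated with at most $\varpi$ components, that $q\varpi/N+\xi^2$ is below a constant, and that $q$ and $\log N$ obey the growth conditions in Section \ref{sec4}. Our first result is an estimator with mean squared error of order
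\begin{equation}\label{eq1.2}
\rho=\frac{q\varpi}{N}\,T^{-\alpha r}+\left(\frac{q\varpi}{N}\right)^{1-r}\xi^{2r}+\xi^2.
\end{equation}
Second, no estimator improves on (\ref{eq1.2}) uniformly over the model class, if $q$ is fixed or grows within an explicit limit. Third, for Gaussian data that are independent over time, the order $N^{-1}$ is ordinarily a barrier for every procedure that uses only the pooled $T\times T$ Gram matrix on which PCA operates. In a simple example the barrier is $N^{-1}$ while our estimator attains $(NT)^{-1}$.

Several ideas come from earlier work. A known signal outside the Cameron--Martin space of a known Gaussian noise has an amplitude that can be found without error \citep{G50}. \citet{DH12} and \citet{BCT18} use this phenomenon in functional classification, where labelled training data are available. Fast rates governed by eigenvalue decay occur in noiseless kernel regression \citep{CLKZ21}, and our first lower bound uses the fact, familiar from that setting, that a linear signal in too many dimensions acts like noise. Forming factor proxies with weights that are independent of the current errors is the principle of \citet{FL22}. To our knowledge, the rate (\ref{eq1.2}), its optimality and the barrier for the pooled Gram matrix are new.

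Section \ref{sec2} sets out the model and Section \ref{sec3} defines the estimator. Section \ref{sec4} contains the upper and lower bounds, Section \ref{sec5} gives examples and Section \ref{sec6} concludes. The main proofs are in Appendix A, two technical lemmas are in Appendix B, and Appendix C states the Gaussian inequalities that we use. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for a Hilbert space or operator norm, $\|\cdot\|_{\rm S}$ for the Hilbert--Schmidt norm, $A^*$ for an adjoint or transpose, $\sigma_{\min}(A)$ for the smallest singular value, and $P_A$ for the projection onto the column space of $A$. A scalar added to an operator stands for that multiple of the identity. The relation $a\lesssim b$ means $a\le Cb$, with $C$ depending only on the fixed constants in the assumptions; for operators it refers to the order $\preceq$. We write $a\asymp b$ if $a\lesssim b\lesssim a$, and abbreviate ``with probability approaching one'' to {\em w.p.a.1}.

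\section{Dual functional factor models with rough loadings}\label{sec2}

Let $\HH_1,\dots,\HH_N$ be separable Hilbert spaces of infinite dimension. The model of \citet{LLSX24} is $X_{it}=B_iF_t+\varepsilon_{it}\in\HH_i$, where $F_t$ collects the functional factors and $B_i$ is a bounded operator. The factors have the sieve representation $F_t=\Phi G_t+\eta_t$ with $G_t\in{\mathbb R}^q$. With $\Lambda_i=B_i\Phi:{\mathbb R}^q\to\HH_i$, this gives
\begin{equation}\label{eq2.1}
X_{it}=\Lambda_iG_t+B_i\eta_t+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T.
\end{equation}
Dropping the index $i$ denotes stacking over the series. Let $C_\varepsilon=(C_{ij})$ be the covariance operator of $\varepsilon_t$, and write $C_i=C_{ii}$. The PCA estimator consists of the $q$ leading eigenvectors of the pooled Gram matrix
\begin{equation}\label{eq2.2}
\Delta=(\Delta_{ts})_{T\times T},\qquad \Delta_{ts}=\frac1N\sum_{i=1}^N\langle X_{it},X_{is}\rangle.
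\end{equation}

Let $G$ be the $T\times q$ matrix with rows $G_t^*$. For an estimator normalised by $\widehat G^*\widehat G/T=I_q$, the loss is the mean squared error up to rotation,
\begin{equation}\label{eq2.3}
\LL(\widehat G,G)=\min_{R\in{\mathbb R}^{q\times q}}\frac1T\sum_{t=1}^T|\widehat G_t-RG_t|^2=\frac12\|P_{\widehat G}-P_G\|_{\rm S}^2.
\end{equation}
The bound (\ref{eq1.1}) concerns one particular $R$, so our lower bounds apply to it. If the columns of $U$ are an orthonormal basis of the column space of $G$, then $\LL=\|(I-P_{\widehat G})U\|_{\rm S}^2$. Hence
\begin{equation}\label{eq2.4}
\frac{\|(I-P_{\widehat G})G\|_{\rm S}^2}{\|G\|^2}\le\LL(\widehat G,G)\le\frac{\|(I-P_{\widehat G})G\|_{\rm S}^2}{\sigma_{\min}^2(G)}.
\end{equation}

We say that the loadings have {\em roughness index} $r\in[0,1]$, with constant $M$, if for all $0<\lambda\le1$,
\begin{equation}\label{eq2.5}
\frac1N\sum_{i=1}^N\Lambda_i^*\Omega_i(\lambda)^{-1}\Lambda_i\succeq M^{-1}\lambda^{-r}I_q,\qquad \Omega_i(\lambda)=C_i+\lambda+\lambda^r\Lambda_i\Lambda_i^*.
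\end{equation}
The matrix $\Lambda_i^*(C_i+\lambda)^{-1}\Lambda_i$ is the regularised information on $G_t$ in series $i$. The last term of $\Omega_i(\lambda)$ caps it at $\lambda^{-r}$, so that a vanishing fraction of the series cannot account for (\ref{eq2.5}).

Taking $\lambda=1$ shows that (\ref{eq2.5}) implies pervasiveness, $\Lambda^*\Lambda/N\succeq M^{-1}I_q$. Conversely, if $\|C_i\|$ and $\|\Lambda_i\|$ are bounded, pervasiveness implies (\ref{eq2.5}) with $r=0$ and a larger $M$. To verify (\ref{eq2.5}) for $r>0$, it is enough to find suitable contrasts $w:{\mathbb R}^q\to\HH_i$, since
\begin{equation}\label{eq2.6}
w^*\Lambda_i=I_q,\quad w^*(C_i+\lambda)w\preceq m\lambda^rI_q
\quad\Longrightarrow\quad
\Lambda_i^*\Omega_i(\lambda)^{-1}\Lambda_i\succeq\frac{\lambda^{-r}}{m+1}I_q.
\end{equation}
Indeed, $|x|^2=\langle wx,\Lambda_ix\rangle\le\|\Omega_i^{1/2}wx\|\,\|\Omega_i^{-1/2}\Lambda_ix\|$ for every $x\in{\mathbb R}^q$, and $w^*\Omega_iw\preceq(m+1)\lambda^rI_q$.

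\section{Estimation methodology}\label{sec3}

We would like to weight the $i$-th curve by $\Omega_i(\lambda)^{-1}\Lambda_i$ with a small $\lambda$. Estimating this weight requires factors that are already accurate to order $\lambda^r$ in mean square, which PCA may not deliver. We therefore lower $\lambda$ in stages and use a new block of time at each stage.

Given $\lambda\in[T^{-\alpha},1]$, put $K=1+\lceil\log_2(1/\lambda)\rceil$ and
\[
\lambda_k=\min\{1,2^{K-k}\lambda\},\qquad \tau_k=\lambda_k^r,\qquad n_k=\left\lfloor\frac{T}{20(K+1-k)^2}\right\rfloor,\qquad k=1,\dots,K.
\]
Thus $\lambda_1=1$ and $\lambda_K=\lambda$. Starting at $t=1$, lay out blocks $I_1,\dots,I_K$, where $I_k$ has length $n_k$ and is followed by a gap of length $n_k$. The blocks and gaps occupy fewer than $T/6$ dates. Let $I_{K+1}=\{t:T/3<t\le T\}$.

\begin{description}
\item \textsc{Step 1}: Compute the PCA factors $\widetilde G_t$, $t\in I_1$, from the data in $I_1$.

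\item \textsc{Step 2}: For $k=1,\dots,K$, normalise the current factors so that $n_k^{-1}\sum_{t\in I_k}\widetilde G_t\widetilde G_t^*=I_q$. On $I_k$, compute the least squares loadings and the residual covariance operators,
\[
\widetilde\Lambda_i=\frac1{n_k}\sum_{t\in I_k}X_{it}\widetilde G_t^*,\qquad
\widetilde C_i=\frac1{n_k}\sum_{t\in I_k}(X_{it}-\widetilde\Lambda_i\widetilde G_t)\otimes(X_{it}-\widetilde\Lambda_i\widetilde G_t).
\]
Define the weights, and the factors on the next block, by
\begin{equation}\label{eq3.1}
w_i=\left(\widetilde C_i+\lambda_k+\tau_k\widetilde\Lambda_i\widetilde\Lambda_i^*\right)^{-1}\widetilde\Lambda_i,\qquad
\widetilde G_t=\frac1N\sum_{i=1}^Nw_i^*X_{it},\quad t\in I_{k+1}.
\end{equation}
Denote the final output by $G_t^+$, $t\in J_+:=I_{K+1}$.

\item \textsc{Step 3}: Repeat Steps 1 and 2 with time reversed. This gives $G_t^-$ for $t\in J_-:=T+1-J_+$.

\item \textsc{Step 4}: Regress $G_t^+$ on $G_t^-$ over $J_+\cap J_-$, without intercept. Use the fitted linear map to extend $G_t^+$ to the dates outside $J_+$. Normalise the resulting $T\times q$ matrix to obtain $\widehat G$.
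\end{description}

If a normalisation is impossible, $\widehat G$ is defined arbitrarily. Each $w_i$ is a linear combination of observed curves, so the method needs only the $N$ separate Gram matrices $(\langle X_{it},X_{is}\rangle)_{T\times T}$, of which $\Delta$ is the average. In particular, the series may have different domains.

\section{Large sample theory}\label{sec4}

\subsection{Regularity conditions}

Throughout, $T\to\infty$. The quantities $N$, $q$, $\xi$ and $\varpi\ge1$ may depend on $T$, and $N$ need not diverge. The constants $M\ge2$, $\alpha>1$, $r\in[0,1]$, $\iota\in[0,1)$ and $\gamma\in(0,1]$ are fixed.

\begin{assumption}\label{ass1}
(i) The process $\{(G_t,\eta_t)\}$ is independent of $\{\varepsilon_t\}$. W.p.a.1, $T^{-1}\sum_{t=1}^T\|\eta_t\|^2\le\xi^2$, and the eigenvalues of $|I|^{-1}\sum_{t\in I}G_tG_t^*$ lie in $[M^{-1},M]$ for all intervals $I\subset\{1,\dots,T\}$ with $|I|\ge T/\log^3T$.

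(ii) $\|B_i\|\le M$ and $\|\Lambda_i\|\le M$ for all $i$, and (\ref{eq2.5}) holds.
\end{assumption}

\begin{assumption}\label{ass2}
(i) The process $\{\varepsilon_t\}$ is stationary and Gaussian with mean zero. The $k$-th largest eigenvalue of each $C_i$ is at most $Mk^{-\alpha}$, and $\max_i\sum_j\|C_{ij}\|_{\rm S}^\iota\le\varpi$. For $\iota=0$ this sum counts the nonzero blocks.

(ii) For deterministic $g_1,\dots,g_T$, $\Var\left(\sum_t\langle g_t,\varepsilon_t\rangle\right)\le M\sum_t\langle g_t,C_\varepsilon g_t\rangle$.

(iii) For all $i$ and $h\ge1$, $\E\|\E[\varepsilon_{it}\mid{\cal F}]\|^2\le M\exp(-h^\gamma/M)$, where ${\cal F}$ is either $\sigma(\varepsilon_s:s\le t-h)$ or $\sigma(\varepsilon_s:s\ge t+h)$.
\end{assumption}

\begin{assumption}\label{ass3}
$q\le T/\log^4T$ and $\log N\le T^\gamma/\log^4T$.
\end{assumption}

\begin{remark}
The factors and the sieve error may be non-Gaussian, serially dependent and dependent on each other. The sparsity condition is (3.3) of \citet{LLSX24}. Assumption \ref{ass2}(ii) amounts to a bound on the functional stability measure of \citet{GQ23}, and Assumption \ref{ass2}(iii) plays the part of a geometric mixing condition. Both hold, for example, when the series are independent AR(1) processes with scalar coefficients bounded away from $\pm1$.

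Our conditions are not implied by those of \citet{LLSX24}, who allow non-Gaussian errors and impose mixing only on pairs of processes. Their Assumption 2(ii) is written as a two-sided bound on $C_\varepsilon$. Its lower half cannot hold for a trace-class operator in infinite dimensions and is not used in their proofs, and we do not impose it.
\end{remark}

\subsection{Convergence properties}

Define
\[
\kappa(\lambda)=\frac{q\varpi}{N\lambda^\iota}+\frac{\xi^2}{\lambda}.
\]

\begin{theorem}\label{thm1}
Suppose that Assumptions \ref{ass1}--\ref{ass3} hold. Let $\lambda\in[T^{-\alpha},1]$, with $\lambda=1$ if $r=0$. There are constants $\kappa_0,C>0$ such that, if $\kappa(\lambda)\le\kappa_0$, the estimator of Section \ref{sec3} satisfies
\[
\LL(\widehat G,G)\le C\lambda^r\kappa(\lambda)\qquad\text{w.p.a.1.}
\]
\end{theorem}

For exact sparsity, $\iota=0$, we balance the two terms by taking
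\[
\lambda_*=\min\left\{1,\ T^{-\alpha}+\frac{N\xi^2}{q\varpi}\right\}\quad\text{if }r>0,\qquad\lambda_*=1\quad\text{if }r=0.
\]
Let $\widehat C_{ij}$ be the sample covariance operator of the residuals from regressing series $i$ and $j$ on $\widehat G$. Let $\widehat C_{ij}^{\,\circ}$ be its infeasible counterpart based on $G$.

\begin{corollary}\label{cor}
Suppose that Assumptions \ref{ass1}--\ref{ass3} hold with $\iota=0$, and that $q\varpi/N+\xi^2\le\kappa_0/2$. With $\lambda=\lambda_*$ and $\rho$ as in (\ref{eq1.2}), w.p.a.1,
\[
\LL(\widehat G,G)\lesssim\rho,\qquad\max_{i,j}\|\widehat C_{ij}-\widehat C_{ij}^{\,\circ}\|_{\rm S}\lesssim\rho^{1/2}.
\]
\end{corollary}

\begin{remark}
Let $\varpi$ be bounded. For $r=0$ the rate is $q/N+\xi^2$, so the first term of (\ref{eq1.1}) disappears and the other two are reduced by factors $q^2$ and $q^3$. For $r>0$, fixed $q$ and $\xi=0$, the rate is $N^{-1}T^{-\alpha r}$, which tends to zero even when $N$ is fixed. If also $\alpha r\ge1$, estimating the factors changes the residual covariance operators by at most order $(NT)^{-1/2}$. The corresponding bound in the proof of Theorem 4.2 of \citet{LLSX24} contains the term $N^{-1/2}$.
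\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm2}
Let $\iota=0$. Suppose that Assumption \ref{ass3} holds, $q\varpi/N+\xi^2\le1$, and
\begin{equation}\label{eq4.1}
q^\alpha\lambda_*^r\le M_1
\end{equation}
for a constant $M_1$. Let $M$ be sufficiently large in terms of $\alpha$ and $M_1$. There is $c>0$ such that, for every estimator $\check G$, some sequence of models satisfying Assumptions \ref{ass1} and \ref{ass2} has
\[
\Prob\left(\LL(\check G,G)\ge c\rho\right)\to1.
\]
In these models $(G_t,\eta_t,\varepsilon_t)$ is Gaussian, and independent and identically distributed over $t$.
\end{theorem}

\begin{remark}
Condition (\ref{eq4.1}) holds whenever $q$ is bounded. For $\xi=0$ it allows $q=O(T^r)$. Under the conditions of Corollary \ref{cor} and Theorem \ref{thm2}, $\rho$ is therefore the minimax rate, with no logarithmic gap.

When $r>0$, the first term of $\rho$ is entirely a cost of not knowing the parameters. With $\xi=0$ and known $(\Lambda_i,C_i)$, one could let $\lambda\to0$ and recover $G_t$ exactly. The other two terms remain even when all parameters are known. For $0<r<1$ and $\xi^2\ll q\varpi/N$, the middle term is of larger order than $\xi^2$. For fixed $q$ and $\varpi$ and $r>0$, the minimax rate is $o(N^{-1})$ if and only if $\xi^2=o(N^{-1})$. It is unaffected by the sieve error if and only if $\xi^2=O(N^{-1}T^{-\alpha})$.
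\end{remark}

The last result shows that the improvement cannot come from a sharper analysis of PCA, or from any other use of $\Delta$. It holds for each individual model, and the estimator may depend on the true parameters.

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{ass1}--\ref{ass3} hold, $\eta_t=0$, and $(G_t,\varepsilon_t)$ is independent over $t$ with $G_t\sim N(0,I_q)$. There is $c>0$ such that, if $\varpi/N\le c$, every estimator $\check G$ that is a function of $\Delta$ satisfies
\[
\liminf_{T\to\infty}\Prob\left(\LL(\check G,G)\ge cN^{-2}\tr(\Lambda^*C_\varepsilon\Lambda)\right)\ge\frac12.
\]
\end{theorem}

\begin{remark}
For independent series the bound is $cN^{-2}\sum_i\tr(\Lambda_i^*C_i\Lambda_i)$. It is of order $N^{-1}$ as soon as a fixed fraction of the series have non-negligible noise along their loadings.
\end{remark}

\section{Examples}\label{sec5}

In both examples $q=1$ and $\eta_t=0$. The $G_t$ are independent standard normal variables, and the $\varepsilon_{it}$ are Gaussian and independent over $i$ and $t$. The number $N$ exceeds a large constant and satisfies Assumption \ref{ass3} with $\gamma=1$.

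\begin{example}
Let $C_i$ have eigenvalues $\asymp k^{-\alpha}$ and eigenfunctions $\phi_{ik}$. Suppose that $\langle\Lambda_i,\phi_{ik}\rangle^2\asymp k^{-\beta}$ uniformly in $i$, with $1<\beta<\alpha+1$. Then
\[
j_i:=\langle\Lambda_i,(C_i+\lambda)^{-1}\Lambda_i\rangle\gtrsim\sum_{k\le\lambda^{-1/\alpha}}k^{\alpha-\beta}\asymp\lambda^{-r},\qquad r=\frac{\alpha+1-\beta}{\alpha}.
\]
Since $\Lambda_i^*\Omega_i(\lambda)^{-1}\Lambda_i=j_i/(1+\lambda^rj_i)$, condition (\ref{eq2.5}) holds. Our estimator has error $O_P(N^{-1}T^{-(\alpha+1-\beta)})$, whereas the barrier of Theorem \ref{thm3} is of order $N^{-1}$. If $\beta=\alpha$, the coefficients of the loading decay like those of a typical idiosyncratic curve, and the error is $O_P((NT)^{-1})$.
\end{example}

\begin{example}
Let $\varepsilon_{it}$ be a Brownian motion on $[0,1]$, so that $\alpha=2$. Let $\Lambda_i$ be the indicator of $[u_i,1]$, with $u_i\in[1/4,3/4]$. This is a stylised cumulative intraday return curve that reacts to common news at a fixed time of day. For $h=\lambda^{1/2}/4$, the contrast $w=h^{-1}(1_{(u_i,u_i+h)}-1_{(u_i-h,u_i)})$ has $\langle w,\Lambda_i\rangle=1$ and
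\[
\langle w,(C_i+\lambda)w\rangle\le h+2\lambda/h\le9\lambda^{1/2}.
\]
By (\ref{eq2.6}) we may take $r=1/2$. The error of $\widehat G$ is again $O_P((NT)^{-1})$, and the barrier is of order $N^{-1}$. The estimator uses neither the Brownian structure nor the shape of the loadings. A method that knew them could do better, since Theorem \ref{thm2} concerns the whole class.
\end{example}

\section{Conclusion}\label{sec6}

Under Gaussian, exactly sparse and weakly serially dependent errors, and within the stated ranges of $q$, $N$ and $\xi$, the minimax rate for the real-valued factors of the dual functional factor model is (\ref{eq1.2}). Rough loadings allow the two dimensions of the panel to contribute multiplicatively. The sieve error decides how much of this gain can be realised, and in our examples averaging the Gram matrices forfeits it. For approximate sparsity, $\iota>0$, we have proved only an upper bound. We have not treated non-Gaussian errors, discretely observed curves or a data-driven choice of $\lambda$ and $r$.

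\appendix
\section{Proofs of the main results}

For an interval $I$ of length $n$, let ${\bf X}_i,{\bf E}_i,{\bf V}_i:{\mathbb R}^n\to\HH_i$ have columns $n^{-1/2}X_{it}$, $n^{-1/2}\varepsilon_{it}$ and $n^{-1/2}B_i\eta_t$, $t\in I$. Let $G_I$ be the corresponding rows of $G$, and put
\[
S=G_I^*G_I/n,\qquad U=n^{-1/2}G_IS^{-1/2},\qquad P=UU^*,\qquad\Lambda_i^\circ=\Lambda_iS^{1/2}.
\]
Then $U^*U=I_q$, and (\ref{eq2.1}) reads
\begin{equation}\label{eqA.1}
{\bf X}_i=\Lambda_i^\circ U^*+{\bf E}_i+{\bf V}_i.
\end{equation}
Let $\widetilde U$ be the $n\times q$ matrix with rows $n^{-1/2}\widetilde G_t^*$, after normalisation, and let $\widetilde P=\widetilde U\widetilde U^*$.

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}}. We condition on $\{(G_t,\eta_t)\}$ and work on the event in Assumption \ref{ass1}(i). Write $\kappa=\kappa(\lambda)$. Since $\lambda_k\ge2^{K-k-1}\lambda$, $T/n_k\lesssim(K+1-k)^2$ and $K\lesssim\log T$, we have, uniformly in $k$,
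\begin{equation}\label{eqA.2}
n_k\gtrsim\frac{T}{\log^2T},\qquad\lambda_k^{-1/\alpha}\lesssim n_k,\qquad\frac{T}{n_k}\cdot\frac{\xi^2}{\lambda_k}\lesssim\frac{\xi^2}{\lambda}\le\kappa.
\end{equation}
For $\mu>0$, the operator $(C_i+\mu)^{-1/2}C_{ij}(C_j+\mu)^{-1/2}$ has norm at most $\min\{1,\|C_{ij}\|_{\rm S}/\mu\}$. The sum of these bounds over $j$ is at most $\varpi\mu^{-\iota}$. Hence
\begin{equation}\label{eqA.3}
C_\varepsilon\preceq\varpi\mu^{-\iota}\operatorname{diag}(C_1+\mu,\dots,C_N+\mu).
\end{equation}
In particular, $\|C_\varepsilon\|\lesssim\varpi$.

Apply Lemma \ref{le1} to each series on each block $I_k$, $k\le K$, with $\mu=\lambda_k$ and $x=\log(NT)$. By (\ref{eqA.2}), Assumption \ref{ass3} and a union bound, all its conclusions hold simultaneously w.p.a.1. Let $\delta$ be the constant in Lemma \ref{le2}. We have $\tau_k\lambda_k^{-1/\alpha}\le\max\{1,T^{1-\alpha r}\}$ if $r>0$, while $\lambda_k=1$ if $r=0$. So (\ref{eqB.3}) gives the second inequality in (\ref{eqB.4}) for large $T$. The third follows from (\ref{eqA.2}) when $\kappa_0$ is small, because $\|{\bf V}_i\|^2\le M^2T\xi^2/n_k$. It remains to prove, by induction on $k$, the first inequality:
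\begin{equation}\label{eqA.4}
\|P-\widetilde P\|^2\le\delta\tau_k\qquad\text{on the block }I_k.
\end{equation}

{\em The first block}. By (\ref{eqB.1}) for the whole panel, $\|{\bf E}\|^2\lesssim N/n_1+\varpi$ w.p.a.1. By (\ref{eqA.2}), $\|{\bf V}\|^2\lesssim N\kappa$. Since $\widetilde P$ projects onto the $q$ leading right singular vectors of ${\bf X}$, the norm $\|{\bf X}(I-\widetilde P)\|$ is the $(q+1)$-th singular value. By (\ref{eqA.1}) it is at most $\|{\bf E}+{\bf V}\|$. Therefore
\[
\sigma_{\min}(\Lambda^\circ)\,\|U^*(I-\widetilde P)\|\le2\|{\bf E}+{\bf V}\|.
\]
Pervasiveness gives $\sigma_{\min}^2(\Lambda^\circ)\gtrsim N$. Hence $\|P-\widetilde P\|^2\lesssim\kappa+1/n_1$, and (\ref{eqA.4}) holds for $k=1$ when $\kappa_0$ is small and $T$ is large.

{\em The induction step}. Suppose that (\ref{eqA.4}) holds for $k$. Let $w$ stack the weights (\ref{eq3.1}), and put $A=w^*\Lambda/N$. Lemma \ref{le2} and (\ref{eqA.3}) give
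\begin{equation}\label{eqA.5}
\|A^{-1}\|\lesssim\tau_k,\qquad\|w\|^2\lesssim\frac{N}{\tau_k\lambda_k},\qquad b:=\tr(w^*C_\varepsilon w)\lesssim\frac{Nq\varpi}{\tau_k\lambda_k^\iota}.
\end{equation}
Let ${\cal F}_k=\sigma(\varepsilon_s:s\le\max I_k)$; the weights are ${\cal F}_k$-measurable. For $t\in I_{k+1}$, put $\varepsilon_t''=\E[\varepsilon_t\mid{\cal F}_k]$ and $\varepsilon_t'=\varepsilon_t-\varepsilon_t''$. The new factors in (\ref{eq3.1}) are
\[
\widetilde G_t=A(G_t+e_t),\qquad e_t=N^{-1}A^{-1}w^*(\varepsilon_t'+\varepsilon_t''+B\eta_t).
\]
Write $n'=|I_{k+1}|\ge n_k$. We bound the three contributions to $e_t$ in turn.

By Gaussianity, $(\varepsilon_t')_{t\in I_{k+1}}$ is independent of ${\cal F}_k$, and its covariance is dominated by that of $(\varepsilon_t)_{t\in I_{k+1}}$. Given ${\cal F}_k$, the vector $(w^*\varepsilon_t')_{t\in I_{k+1}}$ is thus centred Gaussian. Its covariance has trace at most $n'b$ and, by Assumption \ref{ass2}(ii), norm at most $Mb$. By (G1) in Appendix C,
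\[
\frac1{n'}\sum_{t\in I_{k+1}}|w^*\varepsilon_t'|^2\le4b
\]
except with probability $\exp\{-n'/(2M)\}$. Next, Assumption \ref{ass2}(iii), the gap after $I_k$ and Markov's inequality give $(n')^{-1}\sum_t\|\varepsilon_t''\|^2\le\lambda_k$, except with probability $MNT^\alpha\exp(-n_k^\gamma/M)$. These exceptional probabilities sum over $k$ to $o(1)$. Finally, $(n')^{-1}\sum_t\|B\eta_t\|^2\le M^2NT\xi^2/n_k$. Together with (\ref{eqA.5}) and (\ref{eqA.2}), these bounds yield
\begin{equation}\label{eqA.6}
\frac1{n'}\sum_{t\in I_{k+1}}|e_t|^2\lesssim\tau_k\left(\frac{q\varpi}{N\lambda_k^\iota}+\frac1N+\frac{T\xi^2}{n_k\lambda_k}\right)\lesssim\tau_k\kappa.
\end{equation}
The constant does not depend on $k$ or $\kappa_0$. For small $\kappa_0$ the new factors therefore have rank $q$, and (\ref{eq2.4}), applied on $I_{k+1}$, gives $\|P-\widetilde P\|^2\lesssim\tau_k\kappa$. As $\tau_k\le2\tau_{k+1}$ for $k<K$, this proves (\ref{eqA.4}) for $k+1$ when $\kappa_0$ is small.

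{\em Joining the two estimates}. By (\ref{eqA.6}) with $k=K$ and its time-reversed version, the matrices of outputs have the form
\[
G^\pm=(G_{J_\pm}+e^\pm)A_\pm^*,\qquad\|e^\pm\|_{\rm S}^2\lesssim T\lambda^r\kappa,
\]
with $A_\pm$ invertible. The overlap $O=J_+\cap J_-$ has length at least $T/4$, so $\sigma_{\min}^2(G_O+e_O^-)\gtrsim T$. Let $\dagger$ denote the Moore--Penrose inverse. The fitted values in Step 4 are $(G_{J_-}+e^-)HA_+^*$, where
\[
H=(G_O+e_O^-)^\dagger(G_O+e_O^+)=I_q+(G_O+e_O^-)^\dagger(e_O^+-e_O^-).
\]
Thus $\|H-I_q\|_{\rm S}^2\lesssim\lambda^r\kappa$. Since $\|G_{J_-}+e^-\|^2\lesssim T$, the joined matrix equals $(G+e)A_+^*$ with $\|e\|_{\rm S}^2\lesssim T\lambda^r\kappa$. It has rank $q$, and $(I-P_{\widehat G})G=-(I-P_{\widehat G})e$. The theorem follows from (\ref{eq2.4}). \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Corollary \ref{cor}}. If $\lambda_*<1$, then $\kappa(\lambda_*)\le2q\varpi/N$ and $\lambda_*^r\le T^{-\alpha r}+\{N\xi^2/(q\varpi)\}^r$. If $\lambda_*=1$, then $\kappa(\lambda_*)=q\varpi/N+\xi^2$, and either $r=0$ or $q\varpi/N\le2\xi^2$. In each case $\kappa(\lambda_*)\le\kappa_0$ and $\lambda_*^r\kappa(\lambda_*)\lesssim\rho$, which proves the first bound.

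For the second, take $I=\{1,\dots,T\}$. Then $\widehat C_{ij}-\widehat C_{ij}^{\,\circ}={\bf X}_i(P_G-P_{\widehat G}){\bf X}_j^*$. By (\ref{eqA.1}) and (\ref{eqB.1}) with $x=T$, we have $\max_i\|{\bf X}_i\|\lesssim1$ w.p.a.1. Now use (\ref{eq2.3}). \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}. Let the $G_t$ be independent $N(0,I_q)$ vectors. By (G3) and a union bound, they satisfy the condition in Assumption \ref{ass1}(i), and $\|G\|^2\le2T$ w.p.a.1.

Suppose that, w.p.a.1, the conditional law of the $Tq$ entries of $G$ given the data is Gaussian with covariance at least $vI$. By (G5), $\|(I-P_{\check G})G\|_{\rm S}^2$ is then conditionally stochastically larger than $v\chi^2_{(T-q)q}$. Hence (\ref{eq2.4}) gives
\begin{equation}\label{eqA.7}
\LL(\check G,G)\ge qv/5\qquad\text{w.p.a.1.}
\end{equation}
We give one construction for each term of $\rho$, and for each $T$ use the one belonging to the largest term.

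Each curve is described by finitely many coordinates in a fixed orthonormal system of $\HH_i$; its other coordinates are zero. Divide the series into $m\le3N/\varpi$ groups of size at most $\varpi$. Series in the same group have identical coordinates, and different groups have independent idiosyncratic components. The sparsity condition then holds, and Assumptions \ref{ass2}(ii) and (iii) follow from independence over time.

{\em The first term}. Put $\mu=T^{-\alpha}$, $\tau=\mu^r$, $a=\mu^{(1-r)/2}$ and $D=9T$. Take $F_t=G_t$ and $\eta_t=0$. Let the series in group $g$ have coordinates
\begin{equation}\label{eqA.8}
\left(G_t+\tau^{1/2}u_{gt},\quad aG_t+\mu^{1/2}\Theta_g^*z_{gt},\quad\mu^{1/2}z_{gt}\right)\in{\mathbb R}^q\times{\mathbb R}^q\times{\mathbb R}^D.
\end{equation}
Here $u_{gt}$ and $z_{gt}$ are independent standard Gaussian vectors, and $\Theta_g$ is a $D\times q$ parameter.

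We first check the assumptions when $\|\Theta_g\|\le2$ for all $g$. The loadings have norm at most $2^{1/2}$. The nonzero eigenvalues of $C_i$ are $\tau$, repeated $q$ times, and $D$ values not exceeding $5\mu$. By (\ref{eq4.1}), the $k$-th largest is at most $5\tau\le5M_1k^{-\alpha}$ for $k\le q$. For $q<k\le q+D$ it is at most $5\mu\le5\cdot10^\alpha k^{-\alpha}$.

For the roughness condition we use (\ref{eq2.6}). If $\mu\le\lambda\le1$, take $wx=(x,0,0)$, for which $w^*(C_i+\lambda)w=(\tau+\lambda)I_q\preceq2\lambda^rI_q$. If $\lambda<\mu$, take $wx=a^{-1}(0,x,-\Theta_gx)$. This contrast cancels the noise exactly, so
\[
w^*(C_i+\lambda)w=\lambda w^*w\preceq5\lambda\mu^{r-1}I_q\preceq5\lambda^rI_q.
\]
Both contrasts satisfy $w^*\Lambda_i=I_q$.

Now give the entries of all $\Theta_g$ independent $N(0,1/D)$ priors. Let $Z_g$ be the observed $T\times D$ matrix with rows $z_{gt}^*$. By (G3), with probability at least $1-4Ne^{-T/2}\to1$,
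\[
\|\Theta_g\|\le2\quad\text{and}\quad Z_gZ_g^*/D\succeq I_T/9\qquad\text{for all }g.
\]
Given the $Z_g$, the columns of the matrices $Z_g\Theta_g$ are independent $N(0,Z_gZ_g^*/D)$ vectors, independent of $G$. The first two parts of (\ref{eqA.8}) are therefore linear observations of $G$ with Gaussian noise. Given the data, the columns of $G$ are independent and Gaussian with precision matrix
\[
I_T+\sum_{g=1}^m\left\{\frac1\tau I_T+\frac{a^2}{\mu}\left(\frac{Z_gZ_g^*}{D}\right)^{-1}\right\}\preceq\left(1+\frac{10m}{\tau}\right)I_T\preceq\frac{31N}{\varpi\tau}I_T
\]
w.p.a.1. So (\ref{eqA.7}) holds under the prior with $v=\varpi\tau/(31N)$. The prior gives probability $1-o(1)$ to admissible parameters. Hence the same bound holds w.p.a.1 for some admissible deterministic choice of $\Theta_1,\dots,\Theta_m$.

{\em The second term}. Put $\mu=N\xi^2/(q\varpi)$. We may assume $0<\mu\le1$, since otherwise this term does not exceed one of the other two. Let $\tau=\mu^r$, $a=\mu^{(1-r)/2}$ and $s=\varpi\tau/(2N)$. Let $\zeta_t\sim N(0,sI_q)$ be independent of each other and of everything else. Take $F_t=(G_t,a\zeta_t)$, with sieve error $\eta_t=(0,a\zeta_t)$, and $B_i(x,y)=(x,ax+y)$. The series in group $g$ have coordinates
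\[
\left(G_t+\tau^{1/2}u_{gt},\quad a(G_t+\zeta_t)\right).
\]
Since $\E\|\eta_t\|^2=qa^2s=\xi^2/2$, Assumption \ref{ass1}(i) holds. The eigenvalue condition follows from (\ref{eq4.1}). Condition (\ref{eq2.5}) follows as before, from the contrasts $(x,0)$ for $\lambda\ge\mu$ and $(0,x/a)$ for $\lambda<\mu$. Given the data, the entries of $G$ are independent and Gaussian with precision $1+m/\tau+1/s\le6N/(\varpi\tau)$. So (\ref{eqA.7}) gives a lower bound of order $q\varpi\tau/N=(q\varpi/N)^{1-r}\xi^{2r}$.

{\em The third term}. Take $\zeta_t\sim N(0,\xi^2I_q/(2q))$, $F_t=(G_t,\zeta_t)$, $\eta_t=(0,\zeta_t)$, $B_i(x,y)=x+y$ and $\varepsilon_{it}=0$. The assumptions hold, with the identity as contrast in (\ref{eq2.6}). Every series equals $G_t+\zeta_t$, and (\ref{eqA.7}) applies with $v=\xi^2/(3q)$. \hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}}. We construct a reflection that preserves both $\Delta$ and the joint law of data and factors, but moves the factors.

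Let $W:{\mathbb R}^q\to\bigoplus_i\HH_i$ contain $q$ leading orthonormal eigenvectors of $\Lambda\Lambda^*+C_\varepsilon$, and let $\Gamma$ be the diagonal matrix of their eigenvalues. By pervasiveness and $\|C_\varepsilon\|\lesssim\varpi$, for small $\varpi/N$ we have
\begin{equation}\label{eqA.9}
\Gamma\asymp NI_q,\qquad W^*\Lambda\Lambda^*W=\Gamma-W^*C_\varepsilon W\asymp NI_q.
\end{equation}
Write $\E[G_t\mid W^*X_t]=LW^*X_t$, and put $d_t=G_t-LW^*X_t$. Its covariance is
\[
\Sigma=(I_q-LW^*\Lambda)(I_q-LW^*\Lambda)^*+LW^*C_\varepsilon WL^*.
\]
Comparison with the predictor $(W^*\Lambda)^{-1}W^*X_t$ shows that $\|\Sigma\|\lesssim\varpi/N$, so we may assume $\|\Sigma\|\le1/4$. Then $\|I_q-LW^*\Lambda\|\le1/2$, and hence $\sigma_{\min}^2(L)\gtrsim1/N$. The eigenvalue equation gives
\[
C_\varepsilon^{1/2}\Lambda(\Lambda^*W)=C_\varepsilon^{1/2}W\Gamma-C_\varepsilon C_\varepsilon^{1/2}W.
\]
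By (\ref{eqA.9}), $\|C_\varepsilon^{1/2}\Lambda\|_{\rm S}^2\lesssim N\|C_\varepsilon^{1/2}W\|_{\rm S}^2$. Consequently,
\begin{equation}\label{eqA.10}
\tr\Sigma\ge\|C_\varepsilon^{1/2}WL^*\|_{\rm S}^2\gtrsim N^{-2}\tr(\Lambda^*C_\varepsilon\Lambda).
\end{equation}

The centred Gaussian pair $(d_t,(I-WW^*)X_t)$ is independent of $W^*X_t$. Changing its sign shows that
\[
X_t^\sharp=(2WW^*-I)X_t,\qquad G_t^\sharp=G_t-2d_t,\qquad t=1,\dots,T,
\]
have the same joint law as $(X_t,G_t)$, $t=1,\dots,T$. The reflection is an isometry, so $X^\sharp$ and $X$ have the same matrix $\Delta$. Thus $\LL(\check G,G)$ and $\LL(\check G,G^\sharp)$ have the same distribution.

The covariance of $d_t$ with $G_t^\sharp$ is $-\Sigma$. Therefore $d_t=-\Sigma G_t^\sharp+d_t'$, where $d_t'\sim N(0,\Sigma-\Sigma^2)$ is independent of $G^\sharp$. It follows that $\|(I-P_{G^\sharp})G\|_{\rm S}^2$ is distributed as four times a sum of $T-q$ independent copies of $|d_t'|^2$. Each copy has mean at least $\frac34\tr\Sigma$, and variance at most twice its squared mean. Chebyshev's inequality, the bound $\|G\|^2\le2T$ and (\ref{eq2.4}) give $\frac12\|P_G-P_{G^\sharp}\|_{\rm S}^2\ge\tr\Sigma$ w.p.a.1. By (\ref{eq2.3}) and the triangle inequality, one of $\LL(\check G,G)$ and $\LL(\check G,G^\sharp)$ is then at least $\frac14\tr\Sigma$. They have the same distribution, so (\ref{eqA.10}) completes the proof. \hfill$\blacksquare$

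\section{Proofs of technical lemmas}

We keep the notation of (\ref{eqA.1}) and regard $U$ as deterministic. For a bounded operator $Q$ on $\HH_i$ and a deterministic $n\times p$ matrix $Y$ with orthonormal columns, with probability at least $1-e^{-x}$,
\begin{equation}\label{eqB.1}
\|Q{\bf E}_iY\|^2\lesssim\frac{\tr(QC_iQ^*)+\|QC_iQ^*\|(p+x)}{n}.
\end{equation}
To see this, note that by Assumption \ref{ass2}(ii) we can add an independent centred Gaussian operator to ${\bf E}_i$ so that the columns become independent $N(0,MC_i/n)$ elements. Jensen's inequality and (G2) then bound $\E\|Q{\bf E}_iY\|$. Inequality (G1) applies with $s^2\le M\|QC_iQ^*\|/n$. The same argument applies to the whole panel, with $({\bf E},C_\varepsilon)$ in place of $({\bf E}_i,C_i)$.

\begin{lemma}\label{le1}
Suppose that Assumptions \ref{ass2}(i) and (ii) hold. Let $0<\mu\le1$, $\mu^{-1/\alpha}\lesssim n$ and $q\le n/(4M)$. With probability at least $1-2e^{-n/(32M)}-e^{-x}$,
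\begin{equation}\label{eqB.2}
|{\bf E}_i^*f|^2\lesssim\langle f,(C_i+\mu)f\rangle\lesssim|(I-P){\bf E}_i^*f|^2+\mu\|f\|^2\qquad\text{for all }f\in\HH_i,
\end{equation}
and
\begin{equation}\label{eqB.3}
\|(C_i+\mu)^{-1/2}{\bf E}_iU\|^2\lesssim(\mu^{-1/\alpha}+q+x)/n.
\end{equation}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le1}}. We have
\[
\tr\{C_i(C_i+\mu)^{-1}\}\le\sum_k\min\{1,Mk^{-\alpha}/\mu\}\lesssim\mu^{-1/\alpha}.
\]
Apply (\ref{eqB.1}) with $Q=(C_i+\mu)^{-1/2}$. The choice $Y=U$ gives (\ref{eqB.3}). The choice $Y=I_n$ gives the first inequality in (\ref{eqB.2}), with a constant $C_0$, except with probability $e^{-n}$.

For a constant $C_1\ge1$, let ${\cal V}$ be spanned by the eigenvectors of $C_i$ with eigenvalue at least $C_1\mu$. Its dimension is at most $\{M/(C_1\mu)\}^{1/\alpha}\lesssim C_1^{-1/\alpha}n$. Give ${\cal V}$ the norm $\langle f,C_if\rangle^{1/2}$. In this norm, the restriction of ${\bf E}_i^*$ to ${\cal V}$ has operator norm at most $(2C_0)^{1/2}$.

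For a fixed unit vector $f\in{\cal V}$, the covariance of $(I-P){\bf E}_i^*f$ has norm at most $M/n$. Its trace lies between $1-Mq/n\ge3/4$ and $1$. By (G4),
\[
\Prob\left(|(I-P){\bf E}_i^*f|<1/2\right)\le e^{-n/(16M)}.
\]
The unit sphere of ${\cal V}$ has a net of mesh $(32C_0)^{-1/2}$ with at most $\{1+2(32C_0)^{1/2}\}^{\dim{\cal V}}$ points. Choose $C_1$ so that this number is at most $e^{n/(32M)}$. Except on a further event of probability $e^{-n/(32M)}$,
\[
|(I-P){\bf E}_i^*f|\ge\tfrac14\langle f,C_if\rangle^{1/2}\qquad\text{for all }f\in{\cal V}.
\]
For a general $f$, write $f=f_0+f_1$ with $f_0\in{\cal V}$ and $f_1\perp{\cal V}$. Then $\langle f_1,(C_i+\mu)f_1\rangle\le(C_1+1)\mu\|f\|^2$, and
\[
\langle f_0,C_if_0\rangle^{1/2}\le4|(I-P){\bf E}_i^*f|+4|{\bf E}_i^*f_1|\lesssim|(I-P){\bf E}_i^*f|+\mu^{1/2}\|f\|.
\]
These two bounds prove the second inequality in (\ref{eqB.2}). \hfill$\blacksquare$

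\medskip

The next lemma is deterministic. It therefore applies even though $\widetilde U$ depends on the errors in the same block.

\begin{lemma}\label{le2}
Let $0<\mu\le1$ and $\tau=\mu^r$. Suppose that Assumption \ref{ass1}(ii) holds, $M^{-1}I_q\preceq S\preceq MI_q$, and (\ref{eqB.2}) holds for all $i$. Let $w_i$ be given by (\ref{eq3.1}) with $(\lambda_k,\tau_k)=(\mu,\tau)$. There is a constant $0<\delta\le1/2$ such that, if
\begin{equation}\label{eqB.4}
\|P-\widetilde P\|^2\le\delta\tau,\qquad\tau\max_i\|(C_i+\mu)^{-1/2}{\bf E}_iU\|^2\le\delta,\qquad\max_i\|{\bf V}_i\|^2\le\delta\mu,
\end{equation}
then
\[
w_i^*(C_i+\mu)w_i\lesssim\tau^{-1}I_q\quad\text{for all }i,\qquad\sigma_{\min}\left(\frac1N\sum_{i=1}^Nw_i^*\Lambda_i\right)\gtrsim\tau^{-1}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le2}}. The implied constants below do not depend on $\delta\le1/2$. Write $\Omega_i=\Omega_i(\mu)$. We have $\widetilde\Lambda_i={\bf X}_i\widetilde U$ and $w_i=\widetilde\Omega_i^{-1}\widetilde\Lambda_i$, where
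\[
\widetilde\Omega_i={\bf X}_i(I-\widetilde P+\tau\widetilde P){\bf X}_i^*+\mu.
\]
Since $\|P-\widetilde P\|^2\le\tau\le1$, every $y\in{\mathbb R}^n$ satisfies
\[
|(I-\widetilde P)y|^2+\tau|\widetilde Py|^2\asymp|(I-\widetilde P)y|^2+\tau|y|^2\asymp|(I-P)y|^2+\tau|y|^2.
\]
Consequently,
\begin{equation}\label{eqB.5}
\langle f,\widetilde\Omega_if\rangle\asymp|(I-P)({\bf E}_i+{\bf V}_i)^*f|^2+\tau|{\bf X}_i^*f|^2+\mu\|f\|^2.
\end{equation}
By (\ref{eqA.1}), (\ref{eqB.2}) and $\|{\bf V}_i\|^2\le\mu$, the right side is $\lesssim\langle f,\Omega_if\rangle$. Conversely, (\ref{eqB.2}) and (\ref{eqB.5}) give $\langle f,(C_i+\mu)f\rangle\lesssim\langle f,\widetilde\Omega_if\rangle$, and then
\[
\tau|\Lambda_i^*f|^2\lesssim\tau|{\bf X}_i^*f|^2+|({\bf E}_i+{\bf V}_i)^*f|^2\lesssim\langle f,\widetilde\Omega_if\rangle.
\]
Thus $\widetilde\Omega_i\asymp\Omega_i$. As $\widetilde\Omega_i\succeq\tau\widetilde\Lambda_i\widetilde\Lambda_i^*$, the first assertion follows from
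\[
w_i^*(C_i+\mu)w_i\lesssim w_i^*\widetilde\Omega_iw_i=\widetilde\Lambda_i^*\widetilde\Omega_i^{-1}\widetilde\Lambda_i\preceq\tau^{-1}I_q.
\]

For the second assertion, write $\widetilde\Lambda_i=\Lambda_i^\circ H+R_i$, with $H=U^*\widetilde U$ and $R_i=({\bf E}_i+{\bf V}_i)\widetilde U$. Then
\begin{equation}\label{eqB.6}
\frac1N\sum_iw_i^*\Lambda_i^\circ=H^*\left(\frac1N\sum_i\Lambda_i^{\circ*}\widetilde\Omega_i^{-1}\Lambda_i^\circ\right)+\frac1N\sum_iR_i^*\widetilde\Omega_i^{-1}\Lambda_i^\circ.
\end{equation}
We have $\sigma_{\min}^2(H)\ge1-\delta\ge1/2$. By (\ref{eq2.5}) and $\widetilde\Omega_i\asymp\Omega_i$, the first term on the right has smallest singular value $\gtrsim\tau^{-1}$. Splitting $\widetilde U=UH+(I-P)\widetilde U$ and using (\ref{eqB.2}) and (\ref{eqB.4}), we obtain
\[
\|\widetilde\Omega_i^{-1/2}R_i\|^2\lesssim\|(C_i+\mu)^{-1/2}{\bf E}_iU\|^2+\|P-\widetilde P\|^2+\|{\bf V}_i\|^2/\mu\le3\delta/\tau.
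\]
Also $\|\widetilde\Omega_i^{-1/2}\Lambda_i^\circ\|^2\lesssim1/\tau$. So the second term in (\ref{eqB.6}) has norm $\lesssim\delta^{1/2}/\tau$. Taking $\delta$ small and multiplying on the right by $S^{-1/2}$ completes the proof. \hfill$\blacksquare$

\section{Gaussian inequalities}

We use the following standard facts, in which $x>0$.

\begin{description}
\item[(G1)] Let $Z$ be a centred Gaussian element of a separable Banach space, and let $s^2$ be the supremum of the variances of its linear functionals of norm one. Then $\Prob(\|Z\|>\E\|Z\|+s\sqrt{2x})\le e^{-x}$ \citep{L01}.

\item[(G2)] If $Z$ has $p$ independent $N(0,\Gamma)$ columns in a Hilbert space, then $\E\|Z\|\le(\tr\Gamma)^{1/2}+(p\|\Gamma\|)^{1/2}$. This is Chevet's inequality in the form of \citet{G85}. The infinite-dimensional case follows by monotone convergence.

\item[(G3)] For $m\ge p$, all singular values of an $m\times p$ standard Gaussian matrix lie within $\sqrt p+\sqrt{2x}$ of $\sqrt m$, with probability at least $1-2e^{-x}$ \citep[Theorem II.13]{DS01}.

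\item[(G4)] If $Z\sim N(0,\Gamma)$, then $\Prob(|Z|^2<\tr\Gamma-2\|\Gamma\|_{\rm S}\sqrt x)\le e^{-x}$ \citep[Lemma 1]{LM00}.

\item[(G5)] If $Z$ is Gaussian in ${\mathbb R}^p$ with arbitrary mean and covariance at least $vI_p$, then $|Z|^2$ is stochastically larger than $v\chi_p^2$ \citep{A55}.
\end{description}

\end{document}
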